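# Optimal Positional Strategies Certified by a Single Energy-Progress Measure in Mean Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Mean Payoff Game (MPG) with $n$ vertices, all of the same value, and without parallel arcs. A finite Small Energy-Progress Measure (SEPM) of the reweighted Energy Game certifies the optimality of every positional strategy compatible with it. This note asks what fraction of the Optimal Positional Strategies (OPSs) the best SEPM certifies. The least SEPM may certify one OPS out of $n^{n-2}$, and $(n-1)!$ SEPMs may be needed to certify them all. We prove that some extremal-SEPM nevertheless certifies a $2^{-O(n)}$ fraction, whatever the weights. More precisely, if Player 0 owns at most $m$ vertices, where $3\le m\le n$ and $n\ge16$, the worst-case fraction is $\min\{2n/m,\log n\}^{-\Theta(m)}$. We also determine exactly the largest number of OPSs when no SEPM certifies more than $M$ of them: it is the $m$-fold divisor sum up to $M$. Finally, for fixed $m$ and $\varepsilon$, all but an $\varepsilon$ fraction of the OPSs are certified by $O(\log^{m-1}n)$ extremal-SEPMs.

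**Keywords:** Mean Payoff Games, Energy Games, Small Energy-Progress Measures, Permissive Strategies, Extremal Combinatorics.

## 1. Introduction

In a *Mean Payoff Game* (MPG), two players move a pebble forever along the arcs of a finite weighted digraph. The owner of the current vertex chooses the next arc. Player 0 wants the long-run average weight to be large, and Player 1 wants it to be small. Every vertex has a value, and each player has a positional strategy that secures all the values at once [10].

Pseudo-polynomial algorithms for MPGs go back to Zwick and Paterson [17]. Those of [5, 8] work with *Small Energy-Progress Measures* (SEPMs) of reweighted Energy Games. A finite SEPM marks some arcs as *compatible*, and every positional strategy that uses only compatible arcs is optimal [8]. We say that the SEPM *certifies* these strategies.

Comin [7] showed that the least SEPM need not certify every optimal positional strategy. He partitioned the space $\mathtt{opt}_\Gamma\Sigma^M_0$ of these strategies into classes indexed by the *extremal*-SEPMs, which form the *Energy-Lattice* $\mathcal X^*_\Gamma$. An extremal-SEPM certifies its own class, but it may certify much more. In Example 1 of [7], the class of the top element is a singleton, yet that element certifies all four optimal strategies. So we ask:

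> *How large a part of $\mathtt{opt}_\Gamma\Sigma^M_0$ can always be certified by one SEPM?*

Two other lines of work are close to this question. Maat [14] and Chepoi and Maat [6] proved that the winning positional strategies form a lopsided, or ample, set. Permissive strategies [2, 4] allow several moves at a time, and the templates of [1] capture all the winning strategies of an Energy Game by consulting the current credit. Our question measures what is lost when the allowed moves depend on the vertex alone. We know of no earlier bound on this loss, except the factor $|\mathcal X^*_\Gamma|$ that follows from [7]. That factor can be $(n-1)!$ or more on $n$ vertices.

**Contribution.** As in [7], arenas have no parallel arcs and all vertices have the same value; Remark 1 treats arbitrary values. Let $N$ be the number of optimal positional strategies, and let $M$ be the largest number of them certified by one finite SEPM. This maximum is attained by an extremal-SEPM.

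1. *An Exact Bound in Terms of the Vertices of Player 0.*

If Player 0 owns $m$ vertices, then $N$ is at most the number of $m$-tuples of positive integers with product at most $M$. Equality is attained for every $m$ and $M$ (Theorem 1). For fixed $m$ and $\varepsilon$, a $1-\varepsilon$ fraction of the optimal strategies is certified by $O(\log^{m-1}n)$ extremal-SEPMs (Theorem 2), whereas certifying all of them may take $\Omega(n^{m-1})$. Both theorems follow quickly from a counting identity of a known kind.

2. *A Single-Exponential Bound, and the Order of the Loss for All $m$ and $n$.*

The counting identity gives $N\le(1+\ln n)^{m-1}M$, which is superexponential in $n$ when Player 0 owns a constant fraction of the vertices. Our main result (Theorem 3) is that
$$N\le 2^{35n}M .$$
Thus $\log N$ and $\log M$ differ by a bounded number of bits per vertex, although both can be of order $n\log n$. We have not optimized the base $2^{35}$; it cannot be lowered below $e$. More generally, let $3\le m\le n$ and $n\ge16$. Among games with at most $n$ vertices, at most $m$ of them owned by Player 0, the largest ratio $N/M$ is
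$$\min\{2n/m,\ \log n\}^{\Theta(m)} .$$

**Organization.** Section 2 fixes notation. Section 3 proves the counting identity, and Section 4 derives Theorems 1 and 2 from it. Section 5 proves the main upper bound and ends with a matching construction.

## 2. Notation and Preliminaries

We write $\log$ for the binary logarithm, $\mathbb N=\{0,1,\dots\}$, and $[a,b]$ for an interval of integers. Vectors are compared coordinatewise. The sum of the entries of a non-negative vector $s$ is $|s|$.

### 2.1. Mean Payoff Games

An *arena* is a tuple $\Gamma=(V,E,w,\langle V_0,V_1\rangle)$, where $E\subseteq V\times V$, $w:E\to\mathbb Z$, and Player $i$ owns the part $V_i$ of $V$. Loops are allowed. Every vertex $u$ has a non-empty set $\mathrm{out}(u)$ of successors. To avoid trivialities, $V_0\ne\emptyset$. Cycles are simple.

A *multi-strategy* $B$ assigns a non-empty set $B_u\subseteq\mathrm{out}(u)$ to each $u\in V_0$. We identify $B$ with the set $\prod_u B_u$ of positional strategies, so that $|B|=\prod_u|B_u|$. A positional strategy $\sigma$ is a multi-strategy of size one. The graph $G(B)$ consists of all arcs leaving $V_1$ and the arcs $(u,v)$ with $u\in V_0$ and $v\in B_u$. We call $B$ *conservative* if $G(B)$ has no negative cycle.

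A strategy is *optimal* if it secures the value from every vertex. An MPG is *$\nu$-valued* if all its vertices have value $\nu$. Its *reweighting* $\Gamma^{w-\nu}$ has weights $w-\nu$, scaled to integers.

**Proposition 1** ([7, Lemmas 1 and 2]). *A positional strategy of Player 0 in a $\nu$-valued MPG $\Gamma$ is optimal if and only if it is conservative in $\Gamma^{w-\nu}$.*

From now on we assume that the reweighting has been done. Define
$$N\triangleq\#\{\text{conservative positional strategies}\},\qquad M\triangleq\max\{|B| : B\text{ is conservative}\}.$$
Our upper bounds hold for every arena with $N\ge1$.

### 2.2. Energy-Progress Measures

Let $f:V\to\mathbb N$. An arc $(u,v)$ is *compatible* with $f$ if $f(u)\ge f(v)-w(u,v)$, and it is *$f$-tight* if equality holds. For $u\in V_0$ put
$$C_u(f)\triangleq\{v\in\mathrm{out}(u) : (u,v)\text{ is compatible with }f\},\qquad c_u(f)\triangleq|C_u(f)|.$$
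We call $f$ a *measure* if all arcs leaving $V_1$ are compatible with $f$ and no $C_u(f)$ is empty. It then *certifies* the strategies in the multi-strategy $C(f)=(C_u(f))_{u\in V_0}$.

The finite SEPMs of [5, 7] are the measures bounded by $(|V|-1)\max|w|$. We exclude the infinite level $\top$, since the constant $\top$ is compatible with every strategy, optimal or not.

For conservative $B$, let $\pi_B(u)$ be the maximum of $-w(P)$ over the walks $P$ of $G(B)$ that start at $u$, the empty walk included. Then $\pi_B$ is the least function $V\to\mathbb N$ with which all arcs of $G(B)$ are compatible. If $\pi_B(u)>0$, some arc of $G(B)$ leaving $u$ is $\pi_B$-tight. The *extremal-SEPMs* of [7] are the functions $\pi_\sigma$, where $\sigma$ is a conservative positional strategy.

**Lemma 1.** *If $f$ is a measure, then $C(f)$ is conservative. If $B$ is conservative, then $\pi_B$ is an extremal-SEPM that certifies all of $B$. Hence $M=\max_f\prod_u c_u(f)$, whether $f$ ranges over measures, finite SEPMs or extremal-SEPMs.*

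*Proof.* The first claim follows by summing the compatibility inequalities around a cycle.

For the second, let $\ell(u)$ be the least number of arcs in a walk attaining $\pi_B(u)$. If $\ell(u)>0$, the first arc $(u,v)$ of such a shortest walk is $\pi_B$-tight, and $\ell(v)<\ell(u)$. For $u\in V_0$, put $\sigma(u)=v$ in this case, and choose $\sigma(u)\in B_u$ arbitrarily otherwise. By induction on $\ell(u)$, the subgraph $G(\sigma)$ of $G(B)$ contains a walk from $u$ of weight $-\pi_B(u)$. So $\pi_\sigma=\pi_B$. ∎

Replacing $w$ by $(|V|+1)w+1$ keeps negative cycles negative and makes all other cycles positive. It therefore preserves the conservative multi-strategies. When proving statements about them, we may thus assume that no cycle has weight zero. Since a cycle of tight arcs has weight zero, this gives:

$$\text{for every } f:V\to\mathbb N,\text{ the } f\text{-tight arcs form an acyclic graph.}\tag{Z}$$

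Lemma 1, applied with the original weights, turns the resulting multi-strategies back into extremal-SEPMs.

## 3. Optimal Strategies from Ranks

Let
$$I\triangleq\{(|B_u|)_{u\in V_0} : B\text{ is conservative}\}.$$
By Lemma 1, a vector $r$ of positive integers lies in $I$ if and only if $r\le c(f)$ for some measure $f$. In particular, $I$ is closed downwards among positive vectors.

We show that $N=|I|$. We do not claim this as new, and include a proof to keep the note self-contained. It reflects the ampleness proved in [6, 14]: for out-degree two, it is the equality case of the reverse Sauer inequality [3]. The rank map below is a version of the refined index of Gärtner, Morris and Rüst [11]. For spanning trees, $I$ is a translate of the set of $G$-parking functions [16].

**Lemma 2.** *For any multi-strategies $B^1,\dots,B^k$,*
$$\Big|\bigcup_i B^i\Big|\ \ge\ \Big|\bigcup_i\prod_{u\in V_0}\big[1,|B^i_u|\big]\Big| .$$

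*Proof.* For one $u$ at a time, replace every $B^i_u$ by $[1,|B^i_u|]$. On each line in direction $u$, a union of sets is replaced by an interval as large as the largest of those sets. So the size of the whole union does not increase. ∎

**Proposition 2.** $N=|I|$.

*Proof.* Lemma 2, applied to all conservative multi-strategies, gives $N\ge|I|$.

For the converse, assume (Z) and fix a linear order on $V$. Let $\sigma$ be conservative and $x=\pi_\sigma$. For $u\in V_0$, sort $\mathrm{out}(u)$ by increasing $x(v)-w(u,v)$, breaking ties by the fixed order. Let $r_u(\sigma)$ be the position of $\sigma(u)$. Then $r(\sigma)\le c(x)$, so $r(\sigma)\in I$. We show that this map is injective.

Let $r(\sigma)=r(\sigma')=r$ and $x'=\pi_{\sigma'}$. Suppose that $\delta=\max(x-x')>0$, and let $u$ attain this maximum. Then $x(u)>0$. We claim that some $v\in\mathrm{out}(u)$ satisfies
$$x(v)-w(u,v)\ge x(u)\qquad\text{and}\qquad x'(v)-w(u,v)\le x'(u).\tag{1}$$
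If $u\in V_1$, take any $x$-tight arc leaving $u$. If $u\in V_0$, then $(u,\sigma(u))$ is $x$-tight, so fewer than $r_u$ successors violate the first inequality. At least $r_u$ successors satisfy the second, and the claim follows.

By (1), $x(v)-x'(v)\ge\delta$. So equality holds, and $(u,v)$ is $x$-tight. Repeating the argument from $v$ produces a cycle of $x$-tight arcs, contrary to (Z). Hence $x\le x'$, and by symmetry $x=x'$. The two strategies thus occupy the same positions in the same sorted lists, so $\sigma=\sigma'$. ∎

## 4. An Exact Bound in Terms of $|V_0|$

In this section $m=|V_0|$ and $n=|V|$. The following games provide the lower bounds.

**Example 1 (rings).** Fix $Q\ge1$, costs $\phi:[1,Q]\to\mathbb Z$, and an integer budget $\beta\ge m\,\phi(1)$. Player 0 owns $u_1,\dots,u_m$. Player 1 owns $z=u_{m+1}$ and the vertices $y_{i,j}$, for $i\in[1,m]$ and $j\in[1,Q]$. The arcs, with their weights, are
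$$u_i\xrightarrow{-\phi(j)}y_{i,j}\xrightarrow{0}u_{i+1},\qquad z\xrightarrow{\beta}u_1,\qquad z\xrightarrow{0}z .$$
So $n=m(Q+1)+1$. A strategy $(j_1,\dots,j_m)$ is conservative if and only if $\sum_i\phi(j_i)\le\beta$, and $(1,\dots,1)$ is such a strategy. Every play reaches $z$, where Player 1 may stay forever. Hence the game is $0$-valued.

Let $D_m(Q)$ be the number of $m$-tuples of positive integers with product at most $Q$.

**Theorem 1.** *Every $\nu$-valued MPG with $n$ vertices and $|V_0|=m$ satisfies*
$$N\le D_m(M)\qquad\text{and}\qquad N\le(1+\ln n)^{m-1}M .$$
*For all $m,Q\ge1$ there is a $0$-valued MPG with $|V_0|=m$, $M=Q$ and $N=D_m(Q)$.*

*Proof.* Every $r\in I$ has $\prod_u r_u\le M$, so Proposition 2 gives the first bound. The entries of $r$ are at most $n$. Once $m-1$ of them are fixed, the number of choices for the last is at most $M$ divided by their product. So $|I|\le M\big(\sum_{j\le n}1/j\big)^{m-1}$, which gives the second bound.

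For the last claim, choose $K$ with $K\ln(1+1/Q)>m+1$. Take the ring with $\phi(j)=\lfloor K\ln j\rfloor$ and $\beta=\lceil K\ln Q\rceil$. The number $\beta-\sum_i\phi(j_i)$ exceeds $K\ln\big(Q/\prod_i j_i\big)$ by an amount between $0$ and $m+1$. It is therefore non-negative exactly when $\prod_i j_i\le Q$, and so $N=D_m(Q)$.

A conservative multi-strategy, viewed as sets $B_i\subseteq[1,Q]$, has size at most $\prod_i\max B_i\le Q$. The choice $B_1=[1,Q]$ and $B_i=\{1\}$ for $i>1$ attains this. ∎

**Theorem 2.** *Let $0<\varepsilon<1$. Every $\nu$-valued MPG with $n$ vertices and $|V_0|=m$ has at most $\big(1+\frac m\varepsilon\log n\big)^{m-1}$ extremal-SEPMs that together certify at least $(1-\varepsilon)N$ optimal positional strategies.*

*Proof.* Put $\delta=\varepsilon/m$ and $T=\{\lceil(1+\delta)^i\rceil : i\in\mathbb N\}\cap[1,n]$. Then $|T|\le1+(\log n)/\delta$. Rounding an integer of $[1,n]$ down to $T$ divides it by at most $1+\delta$.

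Fix $m-1$ coordinates. For each of them in turn, keep only those points of the current set that stay in it when this coordinate is rounded up to $T$. We start from $I$ and discard points that cannot be rounded up. Each step preserves downward closure. On each line in the current direction, it replaces an interval $[1,t]$ by $[1,t']$, where $t'$ is $t$ rounded down to $T$. So the final set has at least $(1+\delta)^{-m}N\ge(1-\varepsilon)N$ points.

The final set is covered by at most $|T|^{m-1}$ boxes $\prod_u[1,r_u]$ with $r\in I$: take the fixed coordinates in $T$ and the remaining one maximal. Each such $r$ is the size vector of a conservative multi-strategy. Now apply Lemmas 2 and 1. ∎

For fixed $m$ and $\varepsilon$, the order $\log^{m-1}n$ is optimal. This follows from the rings of Theorem 1 and the classical estimate $D_m(Q)=\Theta(Q\log^{m-1}Q)$.

Certifying all optimal strategies can cost much more. Take the ring with $\phi(j)=j$ and $\beta=Q\ge m$. It has $\binom{Q-1}{m-1}=\Omega(n^{m-1})$ strategies with $\sum_i j_i=Q$. The union of any two of them contains a negative cycle, so each needs its own SEPM.

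## 5. A Single-Exponential Bound

We first observe that an exponential loss is unavoidable, and that the least SEPM can do far worse.

**Example 2.** Let $V=V_0=[1,n]$. The only arc leaving vertex $1$ is a loop of weight $0$. Every other vertex $u$ has an arc of weight $-1$ to each $v\ne u$. The game is $0$-valued, and its optimal strategies are the spanning trees oriented towards $1$. So $N=n^{n-2}$.

An arc $(u,v)$ of weight $-1$ is compatible with $f$ exactly when $f(v)<f(u)$. The least SEPM is $0$ at vertex $1$ and $1$ elsewhere, so it certifies only the star. No measure certifies two of the $(n-1)!$ Hamiltonian paths. Sorting the vertices by $f$ shows that $M\le(n-1)!$, with equality for $f(u)=u-1$. Hence $N/M=e^{\,n-O(\log n)}$.

For the upper bound, let $|V_0|\le m\le n$ and $|V|\le n$, assume (Z), and put
$$\kappa\triangleq 2n/m\ge2,\qquad L\triangleq\lfloor\log M\rfloor .$$

We group the vectors of $I$ by the binary orders of magnitude of their entries. Each group has at most $M$ elements, so the task is to show that few groups are large. Naming a group directly costs about $\log\log n$ bits per vertex. We show instead that a few of its entries determine a good upper estimate of all the others. That estimate makes it cheap to name more entries, and these determine a better estimate. The use of a small fingerprint to determine a larger envelope is borrowed from the container method of Kleitman and Winston [13].

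### 5.1. Greedy Strategies

Number the vertices from $1$ to $|V|$. The *greedy strategy* $\tau_f$ of a measure $f$ sends $u\in V_0$ to the successor $v$ that minimizes $f(v)-w(u,v)$, with ties going to the smaller number. It is certified by $f$.

The next lemma is a form of a known fact: the regions of a tropical hyperplane arrangement are determined by their coarse types (see [9]).

**Lemma 3.** *There are at most $(4\kappa)^m$ greedy strategies.*

*Proof.* Put $\tilde f(v)=f(v)+v/(|V|+1)$. Then $\tau_f$ is the unique minimizer of
$$\sum_{u\in V_0}\tilde f(\sigma(u))-\sum_{u\in V_0}w(u,\sigma(u))$$
over all positional strategies $\sigma$. The first sum depends only on the multiset of targets $\sigma(u)$. So $\tau_f$ is the unique strategy of maximum total weight among those with its multiset of targets, and this multiset determines it. There are at most $\binom{n+m}{m}\le(e\kappa)^m$ such multisets. ∎

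Fix a greedy strategy $\tau$. Let $\mathcal P_\tau$ be the set of functions $f:V\to\mathbb N$ with which all arcs of $G(\tau)$ are compatible. Its elements are measures, and every measure $f$ lies in $\mathcal P_{\tau_f}$. The reason for fixing $\tau$ is that $\mathcal P_\tau$ is defined by difference constraints. It is therefore closed under pointwise maximum as well as pointwise minimum.

### 5.2. Small Sets of Targets

The next lemma is where the absence of parallel arcs matters: compatible arcs are counted by their heads.

**Lemma 4.** *Let $f$ be a measure and $0<p\le1/2$. There is a set $R\subseteq V$ with $|R|\le2pn$ such that $|C_u(f)\cap R|\ge\lfloor p^2c_u(f)\rfloor$ for every $u\in V_0$.*

*Proof.* Select each vertex independently with probability $p$. Fix $u\in V_0$, and let $X$ be the number of selected vertices in $C_u(f)$. It has mean $\mu=p\,c_u(f)>0$ and variance at most $\mu$. Put $b=\lfloor p\mu\rfloor\le\mu/2$. Then
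$$b(1-X/\mu)^2\ \ge\ b-2bX/\mu\ \ge\ b-X .$$
The left side is non-negative, so the shortfall $\max(0,b-X)$ has expectation at most $b/\mu\le p$.

For every $u$, repair the shortfall by adding vertices of $C_u(f)$. The resulting set has expected size at most $p|V|+p|V_0|\le2pn$. ∎

For $R\subseteq V$ and $b\in\mathbb N^{V_0}$, let
$$\mathcal P_\tau(R,b)\triangleq\{f\in\mathcal P_\tau : |C_u(f)\cap R|\ge b_u\text{ for all }u\in V_0\}.$$
If $f(u)\le g(u)$, then $C_u(\min(f,g))\supseteq C_u(f)$. So this set is closed under minimum, and it has a least element whenever it is non-empty. For $A\subseteq V_0$, let $b^A$ agree with $b$ on $A$ and vanish elsewhere.

We now show that only $|R|$ of the demands $b_u$ affect the values of the least element on $R$. They play the role of a basis in an LP-type problem [15].

**Lemma 5.** *If $\mathcal P_\tau(R,b)\ne\emptyset$, there is a set $A\subseteq V_0$ with $|A|\le|R|$ such that the least elements of $\mathcal P_\tau(R,b)$ and $\mathcal P_\tau(R,b^A)$ agree on $R$.*

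*Proof.* We may assume $R\neq\emptyset$. Let $x$ be the least element of $\mathcal P_\tau(R,b)$. Call $u\in V_0$ *saturated* if fewer than $b_u$ of its successors $v\in R$ satisfy the strict inequality $x(v)-w(u,v)<x(u)$.

We claim that from every vertex $a$, a possibly empty path of $x$-tight arcs of $G(\tau)$ leads to a vertex that is saturated or has $x$-value $0$. Suppose not, and lower $x$ by one on the set $S$ of vertices reachable from $a$ along such arcs.

- The values remain non-negative.
- The arcs of $G(\tau)$ remain compatible, because those going from $S$ to $V\setminus S$ are not tight.
- A vertex of $V_0\setminus S$ loses no compatible arc.
- A vertex $u\in V_0\cap S$ is not saturated, so it keeps at least $b_u$ compatible arcs into $R$.

This contradicts the minimality of $x$, and the claim follows.

Fix one such path for each $a\in R$, and let $A$ be the set of their saturated endpoints. Then $|A|\le|R|$. Let $x'$ be the least element of $\mathcal P_\tau(R,b^A)$, so that $x'\le x$. Suppose that
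$$\delta=\max_{a\in R}\big(x(a)-x'(a)\big)>0,$$
and let $a\in R$ attain this maximum.

The arcs on the path of $a$ are $x$-tight and compatible with $x'$. Hence $x-x'$ does not decrease along the path, and its endpoint $u$ has $x(u)-x'(u)\ge\delta$. In particular $x(u)>0$, so $u$ is saturated and belongs to $A$.

Since $u\in A$, at least $b_u$ successors $v\in R$ satisfy $x'(v)-w(u,v)\le x'(u)$. Since $u$ is saturated, one of them also satisfies $x(v)-w(u,v)\ge x(u)$. For this $v$,
$$\delta\ \ge\ x(v)-x'(v)\ \ge\ x(u)-x'(u)\ \ge\ \delta .$$
So $v\in R$ attains the maximum too, and $(u,v)$ is $x$-tight. Thus a non-empty $x$-tight walk leads from every maximizer in $R$ to a maximizer in $R$. This yields a cycle of $x$-tight arcs, contrary to (Z). ∎

### 5.3. Profiles and Their Envelopes

**Definition 1.** A vector $s\in\mathbb N^{V_0}$ is a *profile* of $\tau$ if some $f\in\mathcal P_\tau$ has $c_u(f)\ge2^{s_u}$ for all $u\in V_0$. Let $J_\tau$ be the set of profiles of $\tau$. The *deficiency* of a profile $s$ is $L-|s|$; it is non-negative by Lemma 1.

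Let $r\in I$, and let $f$ be a measure with $r\le c(f)$. Then $s=(\lfloor\log r_u\rfloor)_u$ is a profile of $\tau_f$. Exactly $2^{|s|}$ positive integer vectors round to a given $s$ in this way. By Proposition 2,
$$N\ \le\sum_{\tau\text{ greedy}}\ \sum_{s\in J_\tau}2^{|s|}.\tag{2}$$

**Lemma 6.** *Fix $\tau$ and an integer $j\ge1$. There is a map $\Phi_j$ with the following property. For every $s\in J_\tau$ there are sets $R\subseteq V$ and $A\subseteq V_0$, with $|A|\le|R|\le2^{1-j}n$, such that the vector $t=\Phi_j(R,A,s|_A)\in\mathbb N^{V_0}$ satisfies*
$$t\ge s\qquad\text{and}\qquad |t|\le L+2jm .$$

*Proof.* Let $f\in\mathcal P_\tau$ witness that $s$ is a profile, and put $b_u=\lfloor2^{s_u-2j}\rfloor$. Lemma 4 with $p=2^{-j}$ gives a set $R$ of the required size with $f\in\mathcal P_\tau(R,b)$. Take $A$ from Lemma 5, and let $x'$ be the least element of $\mathcal P_\tau(R,b^A)$. Define
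$$\mathcal Q=\{y\in\mathcal P_\tau : y|_R=x'|_R\},$$
$$\gamma_u=\max\Big(1,\ \max_{y\in\mathcal Q}|C_u(y)\cap R|\Big),\qquad t_u=2j+\lfloor\log\gamma_u\rfloor .$$
These objects depend only on $R$, $A$ and $s|_A$, so they define $\Phi_j$. On triples that do not arise in this way, $\Phi_j$ is arbitrary.

By Lemma 5, the least element of $\mathcal P_\tau(R,b)$ lies in $\mathcal Q$. Hence $\gamma_u\ge\max(1,b_u)\ge2^{s_u-2j}$ for every $u\in V_0$, including those outside $A$. This gives $t\ge s$.

For each $u\in V_0$, choose $y_u\in\mathcal Q$ maximizing $|C_u(y_u)\cap R|$. Let $y$ be the pointwise maximum of these functions, so that $y\in\mathcal Q$. It agrees with $y_u$ on $R$, and $y(u)\ge y_u(u)$. Therefore $C_u(y)\supseteq C_u(y_u)\cap R$. Thus the single measure $y$ has $c_u(y)\ge\gamma_u$ for all $u$. By Lemma 1, $\prod_u\gamma_u\le M$, which gives $|t|\le L+2jm$. ∎

We now apply Lemma 6 at all scales, describing each fingerprint relative to the previous envelope.

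**Lemma 7.** *For every $d\in\mathbb N$, the number of profiles of $\tau$ with deficiency $d$ is at most*
$$(2^{20}\kappa^6)^m\,(1+d/m)^{2m}.$$

*Proof.* Put $h=\lceil\log\kappa\rceil$, so that $1\le h\le\kappa$. Put $m_i=2^{-i}m$, and let $k$ be the least index with $m_k<1$.

Let $s$ be a profile of deficiency $d$. For $i\in[1,k]$, apply Lemma 6 with $j=h+i$. This gives sets $R_i$ and $A_i$, of size at most $2^{1-h-i}n\le m_i$, and a vector $t^{(i)}\ge s$. Put $A_0=V_0$, and define
$$\eta_i=\big(t^{(i+1)}-s\big)\big|_{A_i}\qquad(0\le i<k).$$
The *code* of $s$ consists of the pairs $(R_i,A_i)$ for $1\le i<k$ and the vectors $\eta_i$ for $0\le i<k$.

*The code determines $s$.* Since $R_k=A_k=\emptyset$, the vector $t^{(k)}$ does not depend on $s$. Once $t^{(i+1)}$ is known, $\eta_i$ gives $s|_{A_i}$. For $i\ge1$ this gives $t^{(i)}=\Phi_{h+i}(R_i,A_i,s|_{A_i})$. For $i=0$ it gives $s$.

*There are few codes.* The number of subsets of $V$ of size at most $m_i$ is at most
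$$(en/m_i)^{m_i}\le(2^{i+1}\kappa)^{m_i}.$$
Since $t^{(i+1)}\ge s$ in every coordinate, $\eta_i$ is non-negative and
$$|\eta_i|\ \le\ |t^{(i+1)}|-|s|\ \le\ Z_i\triangleq d+2(h+i+1)m .$$
Given $A_i$, the number of choices for $\eta_i$ is therefore at most
$$\binom{Z_i+|A_i|}{|A_i|}\le\big(e(1+Z_i/m_i)\big)^{m_i}.$$
Here we used that $a\mapsto(e(1+Z_i/a))^a$ is increasing. Moreover, $2h+2i+3\le(i+4)\kappa\le2^{i+2}\kappa$, so
$$e(1+Z_i/m_i)\ \le\ e\,2^i(2h+2i+3)(1+d/m)\ \le\ 2^{2i+4}\kappa\,(1+d/m).$$
Level $i$ of the code thus has at most $\big(2^{4i+6}\kappa^3(1+d/m)\big)^{m_i}$ possible values. Multiply over $i$, using $\sum_{i\ge0}2^{-i}=\sum_{i\ge0}i2^{-i}=2$. ∎

**Proposition 3.** *If $|V_0|\le m\le n$ and $|V|\le n$, then $N\le(2n/m)^{35m}M$.*

*Proof.* For real $\xi\ge0$ we have $1+\xi\le4\cdot2^{\xi/4}$. Hence $(1+d/m)^{2m}\le16^m\,2^{d/2}$. A profile of deficiency $d$ has $2^{|s|}\le2^{-d}M$. So Lemma 7 gives
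$$\sum_{s\in J_\tau}2^{|s|}\ \le\ (2^{24}\kappa^6)^mM\sum_{d\ge0}2^{-d/2}\ \le\ 4\,(2^{24}\kappa^6)^mM .$$
By (2), Lemma 3 and $\kappa\ge2$,
$$N\ \le\ 4\,(2^{26}\kappa^7)^mM\ \le\ (2^{28}\kappa^7)^mM\ \le\ \kappa^{35m}M.\qquad∎$$

### 5.4. A Matching Construction

**Proposition 4.** *For all $g\ge1$ and $q\ge2$ there is a $0$-valued MPG with $|V_0|=3g$, $|V|=g(q+3)+2^{q-1}+1$ and $N/M=q^g$.*

*Proof.* Let $i\in[1,g]$, $j\in[0,q-1]$ and $r\in[1,2^{q-1}]$. Player 0 owns the vertices $u_i,v_i,v_i'$. Player 1 owns $z$, the $z_r$ and the $y_{i,j}$. The arcs are
$$z\xrightarrow{0}z,\qquad z\xrightarrow{0}u_i\xrightarrow{0}y_{i,j},\qquad y_{i,j}\xrightarrow{2^j}v_i,\qquad y_{i,j}\xrightarrow{2^{q-1-j}}v'_i,$$
$$v_i\xrightarrow{-r}z_r,\qquad v'_i\xrightarrow{-r}z_r,\qquad z_r\xrightarrow{0}z .$$
Every cycle passes through $z$ and involves at most one index $i$.

For each $i$, a strategy chooses indices $j,r,r'$ at $u_i,v_i,v_i'$. It is conservative if and only if $r\le2^j$ and $r'\le2^{q-1-j}$ for each $i$. So $N=(q\,2^{q-1})^g$, and the game is $0$-valued as in Example 1.

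Suppose that a conservative multi-strategy allows the set $S$ of indices $j$ at $u_i$. Then it allows at most $2^{\min S}$ arcs at $v_i$ and at most $2^{q-1-\max S}$ arcs at $v_i'$. The product of the three numbers is at most $|S|\,2^{q-|S|}\le2^{q-1}$, and a singleton $S$ attains this value. So $M=(2^{q-1})^g$. ∎

The following theorem collects the results of this section.

**Theorem 3.** *Every $\nu$-valued MPG with $n$ vertices and no parallel arcs has an extremal-SEPM that certifies at least a $2^{-35n}$ fraction of $\mathtt{opt}_\Gamma\Sigma^M_0$.*

*Moreover, let $3\le m\le n$ and $n\ge16$, and put $\lambda=\min\{2n/m,\log n\}$. Let $\rho(m,n)$ be the maximum of $N/M$ over $\nu$-valued MPGs with $|V_0|\le m$, $|V|\le n$ and no parallel arcs. Then*
$$\lambda^{m/80}\ \le\ \rho(m,n)\ \le\ \lambda^{35m}.$$

*Proof.* The first statement follows from Proposition 3 with $m=n$, together with Lemma 1. The upper bound on $\rho$ follows from Proposition 3 and Theorem 1, since $1+\ln n\le\log n$ for $n\ge16$.

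For the lower bound, put
$$g=\lceil m/16\rceil,\qquad q=\min\{\lfloor n/(4g)\rfloor,\ \lfloor\log n\rfloor-2\}.$$
Then $3g\le m$, $g\le n/8$ and $q\ge2$. The game of Proposition 4 has at most $n/4+3n/8+n/8+1\le n$ vertices. Also $\lfloor n/(4g)\rfloor\ge n/(8m)$ and $\lfloor\log n\rfloor-2\ge(\log n)/4$, so $q\ge\lambda/16$. Hence $q^5\ge16q\ge\lambda$, and $\rho(m,n)\ge q^g\ge\lambda^{m/80}$. ∎

**Remark 1 (arbitrary values).** In a general MPG, the optimal positional strategies are exactly the products of optimal positional strategies of the subgames induced by the value classes [7, Theorem 1 and Section 4]. The class sizes add up to $n$. So one extremal-SEPM per class again certifies a $2^{-35n}$ fraction.

**Remark 2 (parallel arcs).** If parallel arcs are allowed and count as different moves, no bound on $N/M$ in terms of $n$ is possible. Take the ring of Theorem 1 with $m=2$, and replace each path through a vertex $y_{i,j}$ by one arc. The result has three vertices and $N/M=D_2(Q)/Q\ge\ln Q-1$.

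**Remark 3 (parity games).** Consider a max-parity game on $n\ge2$ vertices, without parallel arcs, that Player 0 wins from every vertex. Give weight $(-n)^p$ to the arcs leaving a vertex of priority $p$, as in the standard reduction [12]. A cycle is then non-negative exactly when its largest priority is even. Proposition 3 requires only $N\ge1$, so it applies. Hence some memoryless multi-strategy, all of whose plays are winning, contains a $2^{-35n}$ fraction of the positional strategies that win from every vertex.

## 6. Conclusion

The Energy-Lattice can be superexponentially large, and superexponentially many of its elements can be needed to certify all optimal positional strategies. Yet, without parallel arcs, one element always certifies a $2^{-O(n)}$ fraction of them. We determined the worst-case fraction, up to a constant factor in the exponent, as a function of $|V_0|$ and $|V|$.

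Two questions remain open. The first is the best base $K$ in $N\le K^nM$; we have only shown that $e\le K\le2^{35}$. The second is whether $2^{O(n)}$ extremal-SEPMs always suffice to certify half of $\mathtt{opt}_\Gamma\Sigma^M_0$.
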